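# A Short Proof of a Global Convergence Theorem for Nonsmooth Convex Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the global convergence theorem of Birge, Qi, and Wei for $\varepsilon$-subgradient descent on a proper lower-semicontinuous convex function, with summable descent errors and nonsummable stepsizes. Its central assertion is that the function values tend to the infimum if the subgradient errors vanish and the step lengths are controlled by the subgradients. We obtain this from the triangle inequality, by stopping at the first small subgradient. Bounded and unbounded iterates are treated together, and no result on divergent series is needed. We also show that one equality in the original statement, if read literally, can fail for discontinuous functions, and we prove it for finite-valued ones.

**Key Words.** Nonsmooth convex minimization, $\varepsilon$-Subgradient, Minimizing sequence, Global convergence.

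**AMS Classification.** 90C25, 90C30.

## 1. Introduction

A convex function need not attain its infimum, and the iterates of a descent method may then be unbounded. Small gradients no longer certify small function values. Examples of Rockafellar [11] and Todd [12] show that a sequence can be stationary without being minimizing, a behavior called the Rockafellar–Todd (RT) phenomenon in [2]. Functions for which it cannot occur were studied by Auslender and Crouzeix [1]. Convergence without a minimum point has been established for proximal and bundle methods [7], [4], for smooth descent methods [14], [8], [13], and more recently for the gradient-type methods in [5], [10].

Birge, Qi, and Wei [2, Theorem 2.1] proved a convergence theorem for a model algorithm whose steps need not follow the negative subgradient. In this generality the distance to a better point may increase, so the usual Fejér argument, as in [4], is not available. Their proof that the iterates are minimizing has three stages:

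- Bounded and unbounded sequences are separated.
- In the unbounded case the conclusion is assumed false, and the decrease of $f$ is estimated from below by a multiple of $\tau_k/(\tau_1+\cdots+\tau_k)$, up to summable errors, where $\sum\tau_k=+\infty$.
- A lemma of Wu [14], which is a form of the Abel–Dini theorem [9], yields a contradiction.

We know of no other proof of the full theorem.

The aim of this paper is to replace these three stages by one direct estimate. Start at a late iterate and stop at the first small subgradient. This subgradient is no longer than any of those met on the way. Its norm times the distance traveled is therefore bounded by the tail of a convergent series. Every assertion of the theorem about optimal values then follows from the $\varepsilon$-subgradient inequality along a suitable subsequence.

Several ingredients are classical. Splitting a sum into a head and a small tail is the device behind Kronecker's lemma [9], of which our Lemma 2.1 is a close relative. Richtárik and Qian [10, Corollary 3.2] use such a splitting, with a path-length bound, for a smooth method with prescribed radii. The trade between decrease and distance is familiar from Ekeland's principle [6], and the product of the gradient norm and the norm of the point appears in Cerami's condition [3]. The last paragraph of the proof of Theorem 2.1 is the standard quasi-Fejér argument, as in [4] and [2]. Our contribution is the stopping argument as a route to this theorem.

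Throughout, $f\colon R^n\to R\cup\{+\infty\}$ is proper, lower-semicontinuous, and convex, $\operatorname{dom}f$ is the set where it is finite, $f^*=\inf f$, and $\|\cdot\|$ is the Euclidean norm. For $\varepsilon\ge0$, we write $g\in\partial_\varepsilon f(x)$ when

$$f(y)\ge f(x)+\langle g,y-x\rangle-\varepsilon\qquad\text{for all } y\in R^n. \tag{1.1}$$

For $\varepsilon\in[0,+\infty]$, a real number $v$ is an *$\varepsilon$-minimum value* if $v\le f(y)+\varepsilon$ for all $y$. A point $x$ is an *$\varepsilon$-minimum point* if $f(x)$ is such a value. The model algorithm of [2] is the following.

**Algorithm 1.** Start from $x_1\in R^n$. For $k=1,2,\ldots$, choose $\varepsilon_{1,k}\ge0$, $\varepsilon_{2,k}\ge0$, $t_k>0$, $x_{k+1}\in R^n$, and $g_{k+1}\in\partial_{\varepsilon_{2,k}}f(x_{k+1})$ such that

$$f(x_{k+1})\le f(x_k)-t_k\|g_{k+1}\|^2+\varepsilon_{1,k}. \tag{1.2}$$

Section 2 contains the theorem and its complete proof. In Section 3 we apply the same argument to sequences not generated by Algorithm 1, and we give the counterexample mentioned in the abstract.

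## 2. Global Convergence

We begin with the stopping argument, which concerns two arbitrary sequences in $R^n$.

**Lemma 2.1.** *If $\liminf_{k\to\infty}\|g_k\|=0$ and $\sum_k\|g_{k+1}\|\,\|x_{k+1}-x_k\|<+\infty$, then, for every $y\in R^n$,*

$$\liminf_{k\to\infty}\|g_k\|\,\|x_k-y\|=0.$$

*Proof.* Given $N$ and $\eta>0$, let $k$ be the first index greater than $N$ with $\|g_k\|\le\eta$. Then $\|g_k\|\le\|g_{i+1}\|$ for $N\le i<k$, so the triangle inequality gives

$$\|g_k\|\,\|x_k-y\|\le\eta\|x_N-y\|+\sum_{i=N}^{k-1}\|g_{i+1}\|\,\|x_{i+1}-x_i\|.$$

The right-hand side is as small as we wish if we first take $N$ large and then $\eta$ small. Since $k>N$, the lemma follows. □

In the next statement, $K$ ranges over infinite index sets, and

$$\varepsilon^*=\sup\Big\{\limsup_{k\in K}\varepsilon_{2,k-1}:\ \lim_{k\in K}\|g_k\|=0\Big\},\qquad
\bar\varepsilon^*=\sup\Big\{\limsup_{k\in K}\varepsilon_{2,k-1}:\ \{x_k\}_{k\in K}\text{ converges}\Big\}.$$

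**Theorem 2.1** (Theorem 2.1 of [2]). *Consider any run of Algorithm 1 with $\sum_k\varepsilon_{1,k}<+\infty$ and $\sum_kt_k=+\infty$.*

(i) *The values $f(x_k)$ tend to a limit $\ell\in R\cup\{-\infty\}$.*

(ii) *If $\ell$ is finite, then $\liminf_{k\to\infty}\|g_k\|=0$. If, in addition, $\{x_k\}$ is bounded, then $\ell$ is an $\varepsilon^*$-minimum value and every accumulation point $x^*$ of $\{x_k\}$ is an $\varepsilon^*$-minimum point. Moreover, $f(x^*)=\ell$ if $\varepsilon^*=0$, or if the restriction of $f$ to $\operatorname{dom}f$ is continuous at $x^*$, as it is whenever $f$ is finite-valued.*

(iii) *If $\ell$ is finite and $\inf_kt_k>0$, then $\|g_k\|\to0$ and every accumulation point of $\{x_k\}$ is an $\bar\varepsilon^*$-minimum point.*

(iv) *If $\varepsilon_{2,k}\to0$ and, for some $m>0$ and all large $k$,*

$$m\|x_{k+1}-x_k\|\le t_k\|g_{k+1}\|, \tag{2.1}$$

*then $f(x_k)\to f^*$. If, in addition, $\sum_kt_k\varepsilon_{2,k}<+\infty$ and, for all large $k$,*

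$$x_{k+1}=x_k-t_kg_{k+1}, \tag{2.2}$$

*then $\{x_k\}$ converges to a minimum point of $f$, provided that $f$ has one.*

*Proof.* (i) Since $f$ is proper, (1.1) shows that $f(x_k)$ is finite for $k\ge2$. For these $k$, put $F_k=f(x_k)+\sum_{i\ge k}\varepsilon_{1,i}$. Then (1.2) reads

$$t_k\|g_{k+1}\|^2\le F_k-F_{k+1}. \tag{2.3}$$

Hence $F_k$ decreases to some $\ell\ge-\infty$. As $F_k-f(x_k)\to0$, this proves (i).

If $\ell=-\infty$, then $f^*=-\infty$, there is no minimum point, and nothing remains to be proved. So let $\ell$ be finite. Summing (2.3) gives

$$\sum_kt_k\|g_{k+1}\|^2<+\infty. \tag{2.4}$$

Thus $\liminf\|g_k\|=0$, because $\sum_kt_k=+\infty$, and $\|g_k\|\to0$ if $\inf_kt_k>0$. By lower semicontinuity,

$$f(x^*)\le\ell\qquad\text{for every accumulation point }x^*\text{ of }\{x_k\}. \tag{2.5}$$

Finally, for every $y\in R^n$, (1.1) gives

$$f(x_k)\le f(y)+\|g_k\|\,\|x_k-y\|+\varepsilon_{2,k-1}. \tag{2.6}$$

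In each remaining part we pass to the limit in (2.6) along a subsequence on which the middle term tends to zero.

(ii) Take a subsequence on which $g_k\to0$. Since $\{x_k\}$ is bounded, we get $\ell\le f(y)+\varepsilon^*$ for all $y$, and by (2.5) the same bound holds for $f(x^*)$. If $\varepsilon^*=0$, then $f^*\le f(x^*)\le\ell\le f^*$. Under the continuity assumption, $f(x^*)=\ell$ is immediate.

(iii) Take a subsequence converging to the given accumulation point $x^*$. With (2.5), we get $f(x^*)\le\ell\le f(y)+\bar\varepsilon^*$ for all $y$.

(iv) By (2.1), $m\|g_{k+1}\|\,\|x_{k+1}-x_k\|\le t_k\|g_{k+1}\|^2$ for large $k$. In view of (2.4), Lemma 2.1 applies and supplies a subsequence for each $y$. We get $\ell\le f(y)$ for all $y$, that is, $\ell=f^*$.

For the last assertion, let $z$ be any minimum point. By (1.1), $\langle g_{k+1},x_{k+1}-z\rangle\ge-\varepsilon_{2,k}$. Hence (2.2) gives, for large $k$,

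$$\|x_k-z\|^2=\|x_{k+1}-z+t_kg_{k+1}\|^2\ge\|x_{k+1}-z\|^2-2t_k\varepsilon_{2,k}.$$

Summing, we have, for all large $N$,

$$\sup_{k\ge N}\|x_k-z\|^2\le\|x_N-z\|^2+2\sum_{i\ge N}t_i\varepsilon_{2,i}. \tag{2.7}$$

So $\{x_k\}$ is bounded and has an accumulation point $x^*$. It is a minimum point, by (2.5) and $\ell=f^*$. With $z=x^*$, the right-hand side of (2.7) tends to zero along a subsequence of indices $N$. Therefore $x_k\to x^*$. □

Our statement differs from that of [2] in two places, apart from the slightly sharper form of (i). First, [2] assumes $\sum_kt_k\varepsilon_{2,k}<+\infty$ in both assertions of (iv), although neither proof needs it for the first.

Second, the conclusion of (ii) is written there as $f(x^*)=f^*_{\varepsilon^*}$ and $\lim f(x_k)=f^*_{\varepsilon^*}$, where $f^*_\varepsilon$ denotes an $\varepsilon$-minimum value. Such values are not unique. We have proved, with no extra assumption, that $f(x^*)$ and $\ell$ are both $\varepsilon^*$-minimum values. The further claim that they are the *same* value is deduced in [2] by tacit use of continuity. Example 3.2 shows that this claim is false for general lower-semicontinuous $f$, so a qualification such as the one in (ii) is unavoidable. The applications in [2] invoke (ii) only with $\varepsilon^*=0$, and the qualification does not affect them.

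## 3. Examples

Neither example below is needed for the proof of Theorem 2.1.

**Example 3.1.** *Arbitrary Stationary Sequences*

Lemma 2.1 involves neither stepsizes nor descent. It therefore gives a test for the RT phenomenon that is independent of any algorithm.

**Corollary 3.1.** *Let $g_k\in\partial_{\varepsilon_k}f(x_k)$, where $\varepsilon_k\to0$ and $\liminf_{k\to\infty}\|g_k\|=0$. If*

$$\sum_k\|g_{k+1}\|\,\|x_{k+1}-x_k\|<+\infty, \tag{3.1}$$

*then $\liminf_{k\to\infty}f(x_k)=f^*$.*

*Proof.* For every $y$, (1.1) gives $f(x_k)\le f(y)+\|g_k\|\,\|x_k-y\|+\varepsilon_k$. By Lemma 2.1, $\liminf f(x_k)\le f(y)$. Now take the infimum over $y$. □

In particular, if $f$ is differentiable, $g_k=\nabla f(x_k)\to0$, and $\lim f(x_k)>f^*$, then the series in (3.1) must diverge.

**Example 3.2.** *A Discontinuous Function*

We use a standard discontinuous convex function; see [11, Section 10]. On $R^2$, let

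$$f(u,v)=\sup_{s\in R}\,(2su-s^2v)=\begin{cases}u^2/v,& v>0,\\ 0,& u=v=0,\\ +\infty,&\text{otherwise.}\end{cases}$$

It is proper, and as a supremum of linear functions it is convex and lower-semicontinuous. Also $f^*=0$. Take

$$x_k=(k^{-1},k^{-2}),\qquad g_{k+1}=0,\qquad t_k=1,\qquad \varepsilon_{1,k}=0,\qquad \varepsilon_{2,k}=1.$$

Then $f(x_k)=1$ and $0\in\partial_1f(x_k)$ for all $k$. This is therefore a run of Algorithm 1 with $\sum_k\varepsilon_{1,k}=0$, $\sum_kt_k=+\infty$, and $\varepsilon^*=1$. The iterates converge to $x^*=(0,0)$, but $f(x^*)=0$ while $\ell=1$. Both numbers are $\varepsilon^*$-minimum values, as Theorem 2.1(ii) asserts, and they are different.
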